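# Joint Smoothing and Localization Learns Max-Affine Models in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-affine regression fits the maximum of $k$ affine functions to noisy data. The model covers maxout units, max-pooled filters and piecewise-linear convex regression. Local methods converge quickly from a good starting point, but the known ways of finding one take time exponential in $k$, even for Gaussian inputs. This paper shows that the exponential dependence is unnecessary. For Gaussian inputs in $\mathbb R^d$, we return at most $k$ affine pieces with $L^2$ error $\varepsilon$ in time $\mathrm{poly}(d)\exp(\mathrm{polylog}(k/\varepsilon))$. The pieces need not be separated, balanced or linearly independent, and the noise needs only zero mean and bounded variance. The analysis rests on a dichotomy: smoothed tangent planes at random points reveal either a given piece or a direction in which its region is thin, and localizing in that direction doubles the mass of the region.

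## 1 Introduction

A max-affine function is the pointwise maximum of $k$ affine functions. Such functions serve as models for convex regression (Magnani & Boyd, 2009) and as maxout units (Goodfellow et al., 2013). They also describe a convolutional filter followed by global max-pooling, and real phase retrieval is a special case with $k=2$. A sample does not reveal which piece produced its label, and the least-squares objective is non-convex.

Provable methods fall into two groups: (i) local refinement and (ii) global search. Local refinement includes alternating minimization (Ghosh et al., 2022) and gradient descent (Kim & Lee, 2024). These methods converge linearly, provided that every piece is initialized near its true value. Global search first finds the span of the slopes and then searches within it. The initialization of Ghosh et al. (2022) tries a number of candidates exponential in $k^2$. The algorithm of Chen et al. (2021), for noiseless homogeneous piecewise-linear functions, is exponential in a polynomial of $k$ and $1/\varepsilon$.

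Whether the exponential search can be avoided has, as far as we know, remained open. Polynomial regression on the span costs $k^{O(1/\varepsilon^2)}$, but identifying a piece that is active with probability $1/k$ requires $\varepsilon\le k^{-\Omega(1)}$. Quasi-polynomial algorithms exist for mixtures of linear regressions and for positive sums of ReLUs (Diakonikolas & Kane, 2020). In those models, suitable moment tensors are sums of $k$ rank-one terms. In a max-affine model, the input selects the piece, and the moments also involve the boundaries where several pieces meet.

**Contributions.** *We give a quasi-polynomial-time algorithm for max-affine regression with Gaussian inputs.* The guarantees are (1) proper learning of every max-affine function with bounded parameters, and (2) recovery of every piece that is active with non-negligible probability.

Specifically, the time and the number of samples are polynomial in the dimension and the noise level, times $\exp(O(\log^{12}(2k/\varepsilon)))$. The algorithm builds a very wide max-pooling layer whose neurons approximate averages of the true pieces. An average of pieces lies below the target, so an uninformative neuron does no harm. The pieces can therefore be found one at a time, and the layer can then be pruned to width $k$.

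## 2 Max-Affine Regression: Formulation and Algorithm

### 2.1 Problem Formulation

For $\theta=(w,b)$, let $\ell_\theta(x)=\langle w,x\rangle+b$, and call $w$ its *slope*. The target is
$$f(x)=\max_{j\le k}\ell_{\theta_j}(x),\qquad x\in\mathbb R^d. \tag{1}$$
We discard repeated pieces. The *cell* of piece $j$ is the polyhedron on which it attains the maximum, and its *mass* $\pi_j$ is the standard Gaussian measure of that cell. We write $\gamma$ for the standard Gaussian measure, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p(\gamma)$ norm.

The learner knows $k$ and receives independent samples $(x,y)$. It must return a maximum $\hat f$ of at most $k$ affine functions with $\|\hat f-f\|_2\le\varepsilon$. Running time counts operations on real numbers and Gaussian draws. A $d\times d$ eigendecomposition costs $\mathrm{poly}(d)$.

### 2.2 Learning Algorithm via Joint Smoothing and Localization

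A spectral step first reduces the problem to a max-affine function $g$ on $\mathbb R^m$, with $m\le k+1$ and parameters of norm at most one. The remaining steps use
$$R=\lceil C_0k/\varepsilon\rceil,\qquad T=\lceil12\log_2R\rceil,\qquad \Lambda=10T,\qquad N=\lceil e^{C_1\Lambda^3}\rceil,\qquad \beta=e^{-C_2\Lambda^4},$$
$$s=10^{-5}\Lambda^{-3},\qquad \eta=\frac{s}{250\sqrt\Lambda},\qquad \rho=\sqrt{1-\eta^2}. \tag{2}$$
Here $C_0,C_1,C_2$ are sufficiently large absolute constants, chosen in this order. Thus $\Lambda=O(\log(2k/\varepsilon))$.

**Smoothing.** For a max-affine $F$, the parameter of the piece active at $z$ is, almost everywhere,
$$\Theta_F(z)=\big(\nabla F(z),\,F(z)-\langle z,\nabla F(z)\rangle\big).$$
The *smoothed tangent* is
$$G_F(z)=\mathbb E_{\xi\sim\gamma}\,\Theta_F(\rho z+\eta\xi), \tag{3}$$
and $G_F^w(z)$ denotes its slope. Every $G_F(z)$ is a convex combination of the parameters of $F$. The map $G_F$ is close to a polynomial of degree $\mathrm{poly}(\Lambda)$, so it can be estimated from noisy labels.

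**Localization.** For a unit vector $v$ and $t\in\mathcal T=\frac1{10}\mathbb Z\cap[-\Lambda,\Lambda]$, define
$$\psi_{v,t}(z)=z-\tfrac9{10}\langle v,z\rangle v+tv. \tag{4}$$
This map narrows a Gaussian by a factor of ten along $v$ and centers it at $tv$. A *chart* of depth $n$ is a composition $\varphi$ of $n$ such maps. The function $g\circ\varphi$ is again max-affine, and we abbreviate $G_\varphi=G_{g\circ\varphi}$. Its correlations with polynomials are obtained by reweighting ordinary samples.

> **Algorithm 1: Max-affine regression via smoothing, localization and pruning**
>
> **Dimension reduction.** Compute the subspace $V$ of Lemma 1 and identify it with $\mathbb R^m$. Project the inputs onto $V$ and divide the labels by $3\sqrt k$.
>
> **Growing.** Start with the identity chart and an empty list $\mathcal L$ of neurons. For every chart $\varphi$ created:
> 1. Compute an estimate $\hat G_\varphi$ of $G_\varphi$ from fresh samples (Lemma 3).
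> 2. Draw $N$ independent *seeds* $z\sim\gamma$. For each, add the parameter of $\ell_{\hat G_\varphi(z)}\circ\varphi^{-1}$ to $\mathcal L$.
> 3. If $\varphi$ has depth less than $T-1$, take each pair of seeds with $\hat G^w_\varphi(z)\ne\hat G^w_\varphi(z')$ and normalize the difference to a unit vector $v$. Create the charts $\varphi\circ\psi_{v,t}$ for all $t\in\mathcal T$.
>
> **Pruning.** Draw $R^{10}$ independent *probes* from $\gamma$. At each probe, mark one neuron of largest value. Keep a maximal set of marked neurons whose pairwise distances exceed $2R^{-2}$, and let $\hat g$ be their maximum.
>
> **Return** $\hat f(x)=3\sqrt k\,\hat g(x_V)$, where $x_V$ is the projection of $x$ onto $V$.

## 3 Theoretical Analysis

### 3.1 Takeaways of the Analysis

Table 1 collects the main quantities.

*Table 1: Main notation.*

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $k$ | number of pieces | $\pi_j$ | mass of cell $j$ |
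| $\sigma^2$ | bound on the noise variance | $\Lambda$ | scale of order $\log(2k/\varepsilon)$ |
| $\eta$ | smoothing radius | $T$ | number of localization levels |
| $N$ | seeds per chart | $\beta$ | $L^2$ accuracy of $\hat G_\varphi$ |

**(T1) The number of pieces has only a quasi-polynomial cost.** The guarantee covers pieces that are nearly parallel, clustered at many scales, or more numerous than the dimension.

**(T2) Smoothing and localization handle different cells.** Smoothing at radius $1/\mathrm{poly}(\Lambda)$ resolves a cell that is wide in every direction, even if its mass is small. Localization widens a thin cell, and $O(\log(1/\pi_j))$ steps suffice.

**(T3) The extra width can be removed without labels.** A neuron that wins at a random probe is close to a true piece. Keeping the winners and merging near-duplicates leaves at most $k$ neurons.

### 3.2 Formal Results

**Data model.** We make two assumptions.

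**(A1)** The input satisfies $x\sim\mathcal N(0,I_d)$.

**(A2)** The label satisfies $\mathbb E[y\mid x]=f(x)$ and $\mathrm{Var}(y\mid x)\le\sigma^2$, where $\sigma$ is known and $f$ has the form (1) with $|\theta_j|\le1$ for all $j$.

The bound on $|\theta_j|$ fixes the scale of the labels. The noise distribution may depend on $x$.

**Theorem 1.** *Assume (A1) and (A2). Let $\varepsilon\in(0,1)$ and $Q=\exp(C\log^{12}(2k/\varepsilon))$ for a sufficiently large absolute constant $C$. Algorithm 1 uses*

**(C1)** *at most $(1+\sigma^2)\,d^2\,Q$ samples, and*

**(C2)** *at most $(1+\sigma^2)\,\mathrm{poly}(d)\,Q$ time.*

*With probability at least $0.9$, it returns a maximum $\hat f$ of at most $k$ affine functions with $\|\hat f-f\|_2\le\varepsilon$.*

**Corollary 1.** *On the same event, every piece $j$ with $\pi_j>0$ has a returned piece $\hat\theta$ with*
$$|\hat\theta-\theta_j|\le12\,(k/\pi_j)^{3/2}\,\varepsilon .$$

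In particular, all pieces of mass at least $1/\mathrm{poly}(k)$ can be recovered to accuracy $1/\mathrm{poly}(k)$ in time $\mathrm{poly}(d,1+\sigma)\exp(\mathrm{polylog}\,k)$.

### 3.3 Technical Contributions

Several ingredients are known. The spectral step uses the moments of Ghosh et al. (2022), and localization by Gaussian reweighting appears in Diakonikolas et al. (2018). The division of a wide max-pooling layer into lucky and unlucky neurons follows Brutzkus & Globerson (2021), and Zhang et al. (2023) pair it with a pruning step that retains the lucky ones. Those two analyses concern gradient training on orthogonal patterns. Our argument adds three ingredients.

First, we show that a polyhedron of small mass has many deep points. Nazarov's surface-area bound (see Klivans et al., 2008) controls the *additive* loss of mass when the facets move inward. For a displacement of $1/\mathrm{polylog}\,k$, it allows a cell of mass $1/k$ to vanish entirely. We instead follow the mean squared distance to the cell as it shrinks, using the divergence formula for polyhedral projections (Meyer & Woodroofe, 2000; Tibshirani & Taylor, 2012).

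Second, we show that smoothing gives useful information even when it fails to isolate a piece. The difference of two smoothed slopes then points in a direction in which the cell is thin.

Third, convexity makes every candidate an approximate lower bound on the target. We therefore never test $k$-tuples of candidates against the labels, which would restore the exponential cost.

### 3.4 The Proof Sketch

Throughout, $\Lambda\ge\log(4k)$ and $\Lambda$ exceeds a large absolute constant. For a polyhedron $P$ of positive mass, let $\gamma_P$ be $\gamma$ conditioned on $P$, and let $c_P$ be its mean. The *width* of $P$ in direction $v$ is the seminorm
$$W_P(v)=\mathbb E_{x\sim\gamma_P}|\langle v,x-c_P\rangle|.$$

We first show that a random seed has a reasonable chance of landing near a shrunken copy of a cell. Such a seed is far from every facet in whose normal direction the cell is wide.

**Proposition 1.** *Let $P$ be an intersection of at most $k$ closed halfspaces, in any dimension, with $\gamma(P)\ge e^{-\Lambda}$. Let $P'=c_P+(1-1/\Lambda)(P-c_P)$. Then*
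$$\gamma\{z:\operatorname{dist}(z,P')\le\eta\}\ge e^{-O(\Lambda^3)}.$$

Near such a seed, the only competing pieces are those whose slopes differ from the target slope in a thin direction. This gives the dichotomy.

**Proposition 2.** *Let $F$ be a maximum of at most $k$ distinct affine functions, with slopes of norm at most $1$ and parameters $\theta_i$ of norm at most $e^\Lambda$. Suppose the cell $P$ of piece $j$ has mass at least $e^{-\Lambda}$. Then at least one of the following holds.*

*(a) The inequality $|G_F(z)-\theta_j|\le e^{-\Lambda}$ holds on a set of mass $e^{-O(\Lambda^3)}$.*

*(b) There are sets $E_+,E_-$ of mass $e^{-O(\Lambda^3)}$ such that, for all $z_\pm\in E_\pm$, the vector $v=G^w_F(z_+)-G^w_F(z_-)$ satisfies*
$$|v|\ge e^{-3\Lambda}\qquad\text{and}\qquad W_P(v)\le|v|/50 .$$

In case (a), some seed produces a *lucky* neuron, meaning one close to $\theta_j$. In case (b), some child chart doubles the mass of the cell. Mass cannot exceed one, so case (a) must eventually occur.

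**Proposition 3.** *Let $\delta=e^{-\Lambda/2}$. Outside an event of probability $0.02$, if $\|\hat G_\varphi-G_\varphi\|_2\le\beta$ for every chart created, then*

*(i) every neuron in $\mathcal L$ is within $\delta$ of the convex hull of the parameters of $g$;*

*(ii) every piece of $g$ with mass greater than $2^{-T}$ is within $\delta$ of a neuron in $\mathcal L$.*

A mixture of substantially different pieces loses to a lucky neuron at a random probe. This justifies the pruning step.

**Proposition 4.** *Suppose $\mathcal L$ satisfies (i) and (ii). With probability at least $1-4/R$, pruning keeps at most $k$ neurons and $\|\hat g-g\|_2\le6R^{-2}\sqrt{m+2}$.*

There are $e^{O(\Lambda^4)}$ charts, and each needs $e^{O(\Lambda^{12})}$ Hermite coefficients. This gives (C1) and (C2). Complete proofs appear in the supplementary materials.

## 4 Conclusions

Max-affine regression with Gaussian inputs can be solved in time quasi-polynomial in the number of pieces, without geometric conditions on them. The result is asymptotic: we have not optimized the exponent or the constants, and the algorithm is not practical as stated. Its sample size is also quasi-polynomial, whereas exhaustive search needs only polynomially many samples. Polynomial running time and non-Gaussian inputs remain open.

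---

# Supplementary Materials

Appendix A discusses related work, and Appendix B lists standard Gaussian facts. Appendix C states the lemmas. Appendix D proves the propositions, the theorem and the corollary, and Appendix E proves the lemmas. Appendix F treats networks with several pooled channels.

## A Related Works

**Regression with a hidden index.** In a mixture of linear regressions, the index is independent of the input. Chen et al. (2020) obtained time $\exp(\tilde O(\sqrt k))$ for that model, and Diakonikolas & Kane (2020) obtained quasi-polynomial time. In the self-selection model of Cherapanamjeri et al. (2023), noise is added to each piece before the maximum is taken. Its regression function is smooth, so it is not covered by (A2).

**Learning polyhedra.** Klivans et al. (2008) learn intersections of $k$ halfspaces under Gaussian inputs with polynomials of degree $\log k\cdot\mathrm{poly}(1/\varepsilon)$. Patel & Vempala (2026) learn polyhedra in $\mathbb R^n$ with polynomially many facets and inverse-polynomial margin in time $2^{\tilde O(\sqrt n)}$. Both works concern binary labels. We approximate only the smoothed tangent by a polynomial, which keeps the degree polylogarithmic in $1/\varepsilon$.

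## B Notation and Gaussian Facts

Constants in $O(\cdot)$ are absolute. A set "of mass $e^{-O(\Lambda^3)}$" has at least that mass. For a subspace $U$, $x_U$ is the orthogonal projection of $x$ onto $U$. We write $\tilde x=(x,1)$.

**(G1)** For unit vectors $u_1,\dots,u_k$, we have $\gamma\{\max_i|\langle u_i,x\rangle|>t\}\le2ke^{-t^2/2}$. For a subspace $U$, we have $\mathbb E\,e^{|x_U|^2/4}=2^{\dim U/2}$.

**(G2)** We have $\gamma(E+v)\ge\gamma(E)^2e^{-|v|^2}$. This is Cauchy–Schwarz applied to $\gamma(E)=\int_{E+v}e^{\langle x,v\rangle-|v|^2/2}\,d\gamma$.

**(G3)** For $\theta=(w,b)\ne0$ and $\kappa>0$, we have $\gamma\{|\ell_\theta|\le\kappa|\theta|\}\le4\kappa$. Indeed, assume $\kappa\le1/4$. If $|w|\ge|\theta|/2$, the density of $\ell_\theta(x)$ is at most $1/|\theta|$. Otherwise the interval in question is at distance at least $|\theta|/2$ from the mean $b$, and a normal density at distance $D$ from its mean is at most $1/(4D)$.

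**(G4)** If $\gamma(P)\ge e^{-\Lambda}$, the transportation inequality of Talagrand (1996) gives a coupling of $x\sim\gamma$ and $x'\sim\gamma_P$ with $\mathbb E|x-x'|^2\le2\,\mathrm{KL}(\gamma_P\|\gamma)\le2\Lambda$. Hence
$$\mathbb E_\gamma\operatorname{dist}(x,P)^2\le2\Lambda,\qquad|c_P|^2\le2\Lambda,\qquad W_P(v)\le(1+2\sqrt{2\Lambda})|v|\le\Lambda|v|.$$

**(G5)** Let $h_\alpha$ be the orthonormal Hermite polynomials, with degree $|\alpha|$, and let $F_\alpha=\mathbb E[Fh_\alpha]$. The smoothing in (3) multiplies the coefficient of $h_\alpha$ by $\rho^{|\alpha|}$. Hypercontractivity gives $\|h_\alpha\|_4\le3^{|\alpha|/2}$. For Lipschitz $F$,
$$\mathbb E[x_iF]=\mathbb E[\partial_iF],\qquad \mathrm{Var}(F)\le\sum_\alpha|\alpha|F_\alpha^2=\mathbb E|\nabla F|^2 .$$
These are Stein's identity and the Poincaré inequality (see O'Donnell, 2014, Chapter 11).

## C Useful Lemmas

Lemma 1 reduces the dimension while preserving the model class.

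**Lemma 1.** *Let $\zeta\in(0,1)$. From $O((k+\sigma^2)d^2/\zeta^2)$ samples, at cost $\mathrm{poly}(d)$ per sample, one can compute a subspace $V$ of dimension at most $k+1$ with the following property. With probability at least $0.99$, there is a maximum $g$ of at most $k$ affine functions on $V$, with parameters of norm at most $1$, such that*
$$\|f(x)-3\sqrt k\,g(x_V)\|_2\le9\sqrt k\,\zeta^{1/3}.$$

Lemmas 2 and 3 control the cost of working in a chart. Define the linear map $\theta\mapsto\theta^\varphi$ by $\ell_{\theta^\varphi}=\ell_\theta\circ\varphi$.

**Lemma 2.** *Let $\varphi$ have depth at most $T$. If $|\theta|\le1$, then $\theta^\varphi$ has norm at most $e^\Lambda$ and slope of norm at most $1$. The inverse of $\theta\mapsto\theta^\varphi$ has operator norm at most $e^{\Lambda/2}/2$. For $z\sim\gamma$, the law of $\varphi(z)$ has a density $\omega_\varphi\le e^{2\Lambda^3}$ with respect to $\gamma$.*

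**Lemma 3.** *For each chart $\varphi$ of depth at most $T$, there are $e^{O(\Lambda^{12})}$ explicit functions $\chi$, each with $\|\chi\|_4\le e^{O(\Lambda^{11})}$, and a tolerance $\tau=e^{-O(\Lambda^{12})}$ with the following property. Given every $\mathbb E[g\chi]$ to within $\tau$, one can construct a polynomial map $\hat G_\varphi$ with $\|\hat G_\varphi-G_\varphi\|_2\le\beta$. Construction and evaluation take time $e^{O(\Lambda^{12})}$.*

Lemma 4 turns a thin direction into a gain in mass.

**Lemma 4.** *If $\gamma(P)\ge e^{-\Lambda}$ and a unit vector $v$ has $W_P(v)\le1/40$, then $\gamma(\psi_{v,t}^{-1}P)\ge2\gamma(P)$ for some $t\in\mathcal T$.*

Lemma 5 shows that a Gaussian point near a polyhedron typically projects onto a face of small codimension.

**Lemma 5.** *Let $\Pi$ be the nearest-point map onto a nonempty intersection of at most $k$ closed halfspaces. Let $U(x)$ be the span of the normals of the constraints tight at $\Pi x$, and let $r(x)=\dim U(x)$. For $x\sim\gamma$ and $D=\mathbb E|x-\Pi x|^2$,*
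$$\mathbb E\langle x,x-\Pi x\rangle=\mathbb Er(x)\le1+8\Lambda D,\qquad \mathbb E|x_{U(x)}|^2\le4\Lambda(\mathbb Er(x)+1).$$

## D Proof of the Main Theorem

### D.1 Proof of Proposition 1

Write $c=c_P$ and $P_t=c+e^{-t}(P-c)$. Let $\Pi_t$ be the nearest-point map onto $P_t$, and let $D(t)=\mathbb E\operatorname{dist}(x,P_t)^2$. We have
$$\operatorname{dist}(x,P_t)^2=e^{-2t}\operatorname{dist}\big(c+e^t(x-c),P\big)^2 .$$
The function $\operatorname{dist}(\cdot,P)^2$ has the Lipschitz gradient $2(\mathrm{Id}-\Pi_0)$, so we may differentiate under the expectation. Lemma 5 and (G4) give
$$\begin{aligned}
D'(t)&=-2D(t)+2\,\mathbb E\langle x-\Pi_tx,\,x-c\rangle\\
&\le-2D(t)+2+16\Lambda D(t)+2|c|\sqrt{D(t)}\\
&\le2+16\Lambda D(t)+|c|^2/2\;\le\;16\Lambda(D(t)+1).
\end{aligned}$$
Now $P'=P_t$ for some $t\le2/\Lambda$, and $D(0)\le2\Lambda$. Grönwall's inequality gives $D(t)=O(\Lambda)$.

Apply Lemma 5 to $P'$. By Markov's inequality, with probability at least $1/2$ we have simultaneously
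$$r(x)=O(\Lambda^2),\qquad|x_{U(x)}|^2=O(\Lambda^3),\qquad|x-\Pi_tx|^2=O(\Lambda). \tag{5}$$
At most $(k+1)^{O(\Lambda^2)}=e^{O(\Lambda^3)}$ subspaces of this dimension are spanned by normals. Hence there is a fixed $U$ for which (5) and $U(x)=U$ hold on a set of mass $e^{-O(\Lambda^3)}$.

On this set $x-\Pi_tx\in U$. Thus $\Pi_tx=x_{U^\perp}+p$ for some $p\in U$ with $|p|^2=O(\Lambda^3)$. It follows that the closed set of $x'\in U^\perp$ admitting such a $p$ with $x'+p\in P'$ has Gaussian mass $e^{-O(\Lambda^3)}$ in $U^\perp$.

If $r=\dim U$ is zero, we are done. Otherwise the ball of radius $\eta$ about $p$ in $U$ contains a cube of side $2\eta/\sqrt r$. Its Gaussian mass in $U$ is therefore at least
$$\big(2\eta/\sqrt{2\pi r}\big)^r\,e^{-(|p|+1)^2/2}\ge e^{-O(\Lambda^3)},$$
because $r=O(\Lambda^2)$ and $\eta\ge e^{-\Lambda}$. Fubini's theorem completes the proof. ∎

### D.2 Proof of Proposition 2

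Any other piece with slope $w_j$ is never active, so we discard it. For $i\ne j$, put
$$a_i=|w_i-w_j|\in(0,2],\qquad u_i=\frac{w_i-w_j}{a_i},\qquad\Delta_i=\frac{\ell_{\theta_j}-\ell_{\theta_i}}{a_i}.$$
Then $\nabla\Delta_i=-u_i$ and $P=\{\Delta_i\ge0\text{ for all }i\}$. Write $c=c_P$ and $G=G_F$. Under $\gamma_P$, the variable $\Delta_i$ is nonnegative with mean $\Delta_i(c)$, so
$$W_P(u_i)\le2\Delta_i(c). \tag{6}$$

**Deep seeds.** Let $E$ be the set of $z$ such that, for all $i$,
$$\Delta_i(z)\ge\Delta_i(c)/\Lambda-\eta\qquad\text{and}\qquad|\langle u_i,z\rangle|\le\Lambda^2. \tag{7}$$
Every point within $\eta$ of $P'$ satisfies the first condition. By Proposition 1 and (G1),
$$\gamma(E)\ge e^{-O(\Lambda^3)}-2ke^{-\Lambda^4/2}\ge e^{-O(\Lambda^3)}.$$
Note that $\Delta_i(z)\ge-\eta$ on $E$.

**Pieces seen by the smoothing.** Let $\mathcal A$ be the event that $|\langle u_i,\xi\rangle|\le4\sqrt\Lambda$ for all $i$. By (G1), $\Pr(\mathcal A^c)\le e^{-7\Lambda}$. For $z\in E$ and a shift $p$ with $|p|\le1$, set $X=\rho(z+p)+\eta\xi$. Since $1-\rho\le\eta^2$, on $\mathcal A$ we have
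$$|\Delta_i(X)-\Delta_i(z+p)|\le\eta^2(\Lambda^2+1)+4\eta\sqrt\Lambda\le s/50. \tag{8}$$
A piece $i\ne j$ that is active at $X$ has $\Delta_i(X)\le0$. On $\mathcal A$, it therefore satisfies
$$\Delta_i(z)\le|p|+s/50. \tag{9}$$

For $l=0,\dots,3\Lambda$, define
$$s_l=(3\Lambda+l)s,\qquad A_l(z)=\max\{a_i:\Delta_i(z)\le s_l\},$$
where the maximum of the empty set is zero.

**Case 1: $A_0(z)\le2e^{-2\Lambda}$ on at least half the mass of $E$.** Take such a $z$ and $p=0$. On $\mathcal A$, an active piece $i\ne j$ has $a_i\le2e^{-2\Lambda}$ by (9). Also $|\Delta_i(z)|\le1$, so (7) gives $|b_i-b_j|=a_i|\Delta_i(0)|\le a_i(1+\Lambda^2)$. Consequently
$$|G(z)-\theta_j|\le2e^{-2\Lambda}(2+\Lambda^2)+2e^\Lambda e^{-7\Lambda}\le e^{-\Lambda}.$$
This is (a).

**Case 2: $A_0(z)>2e^{-2\Lambda}$ on at least half the mass of $E$.** For such a $z$ we have $A_{3\Lambda}(z)\le2<2^{3\Lambda}A_0(z)$. Hence some $l<3\Lambda$ satisfies $A_{l+1}(z)\le2A_l(z)$.

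By pigeonholing, there is a set $E'\subseteq E$ of mass at least $\gamma(E)/(6k\Lambda)$ on which the same $l$ works and the same index $i_*$ attains $A_l(z)$. Put
$$a=a_{i_*}>2e^{-2\Lambda},\qquad u=u_{i_*},\qquad\lambda=s_l+s/2\le6\Lambda s,\qquad E_\pm=E'\pm\lambda u .$$
Both $E_\pm$ have mass $e^{-O(\Lambda^3)}$ by (G2).

Let $z\in E'$ and $p\in\{0,\pm\lambda u\}$. On $\mathcal A$, (9) shows that an active piece $i\ne j$ has $\Delta_i(z)\le s_{l+1}\le 6\Lambda s$. Together with (7), this gives
$$a_i\le2a\qquad\text{and}\qquad\Delta_i(c)\le\Lambda(6\Lambda s+\eta)\le7\Lambda^2s. \tag{10}$$

**Lower bound on $|v|$.** Define $H(z)=\mathbb E\,(F-\ell_{\theta_j})(\rho z+\eta\xi)$. This function is smooth, convex and nonnegative, with $\nabla H=\rho(G^w-w_j)$.

Fix $z\in E'$ and first take $p=0$. On $\mathcal A$, (8) and (10) bound the integrand by $2a(\eta+s/50)\le0.08\,as$. For every $\xi$, the integrand is at most $1+\max_i|\langle u_i,\xi\rangle|$, whose $L^2$ norm is at most $1+\sqrt k\le e^{\Lambda/2}$. By Cauchy–Schwarz, $\mathcal A^c$ contributes at most $e^{-3\Lambda}\le0.02\,as$. Hence
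$$H(z)\le0.1\,as.$$
Next, $F-\ell_{\theta_j}\ge-a\Delta_{i_*}$. Using (8) with $\xi=0$,
$$H(z+\lambda u)\ge-a\,\Delta_{i_*}\big(\rho(z+\lambda u)\big)\ge a(\lambda-s_l-s/50)=0.48\,as.$$
By convexity and nonnegativity, all $z,z'\in E'$ therefore satisfy
$$\langle u,\nabla H(z+\lambda u)\rangle\ge\frac{0.38\,as}{\lambda},\qquad\langle u,\nabla H(z'-\lambda u)\rangle\le\frac{0.1\,as}{\lambda}.$$
Subtracting gives
$$|v|\ge\frac{0.28\,as}{\lambda}\ge\frac a{24\Lambda}\ge e^{-3\Lambda}. \tag{11}$$

**Upper bound on $W_P(v)$.** The vector $G^w(z_\pm)-w_j$ is the expectation of $w_i-w_j$ over the active piece $i$. On $\mathcal A$, (6) and (10) give $W_P(w_i-w_j)\le28a\Lambda^2s$. On $\mathcal A^c$, (G4) gives $W_P(w_i-w_j)\le2\Lambda$. Since $W_P$ is a seminorm,
$$W_P(v)\le2\big(28a\Lambda^2s+2\Lambda e^{-7\Lambda}\big)\le60a\Lambda^2s\le1440\Lambda^3s\,|v|\le|v|/50.$$
The last two steps use (11) and (2). This is (b). ∎

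### D.3 Proof of Proposition 3

A chart has at most $N^2(20\Lambda+1)$ children, so the total number of seeds is $e^{O(\Lambda^4)}$. Seeds are drawn after $\hat G_\varphi$ is computed. If $\|\hat G_\varphi-G_\varphi\|_2\le\beta$, Markov's inequality shows that a seed violates
$$|\hat G_\varphi(z)-G_\varphi(z)|\le e^{-5\Lambda} \tag{12}$$
with conditional probability at most $\beta^2e^{10\Lambda}$. For large $C_2$, the probability that this happens at any accurately estimated chart is at most $0.01$.

Each $G_\varphi(z)$ is a convex combination of the $\theta_i^\varphi$, where the $\theta_i$ now denote the parameters of $g$. Thus (12) and Lemma 2 give (i).

For (ii), fix a piece $j$ of mass greater than $2^{-T}$. We follow a path of charts from the identity, maintaining that at depth $n$ the cell $P$ of piece $j$ in $g\circ\varphi$ has mass greater than $2^{n-T}\ge e^{-\Lambda}$. By Lemma 2, Proposition 2 applies at each chart on the path.

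The sets that it supplies are determined before the seeds of that chart are drawn. For large $C_1$, the seeds hit these one or two sets except with probability $e^{-3\Lambda}$. Over all pieces and depths, the failure probability is at most $kTe^{-3\Lambda}\le0.01$. Suppose that no such failure occurs and that (12) holds for all seeds.

If alternative (a) holds, some seed has $|\hat G_\varphi(z)-\theta_j^\varphi|\le2e^{-\Lambda}$. By Lemma 2, its neuron is within $\delta$ of $\theta_j$, and the path ends.

Otherwise, some pair of seeds gives a vector $v$ as in (b). By (12), the unit vector $\hat v$ computed from this pair is within $4e^{-2\Lambda}$ of $v/|v|$. By (G4),
$$W_P(\hat v)\le1/50+4\Lambda e^{-2\Lambda}\le1/40.$$
Lemma 4 gives $t\in\mathcal T$ for which the cell in $g\circ\varphi\circ\psi_{\hat v,t}$ has at least twice the mass. At depth $T-1$ this mass would exceed one, which is impossible. The current depth is therefore smaller, the algorithm creates this child, and the path continues there.

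Hence the path ends in alternative (a) by depth $T-1$. ∎

### D.4 Proof of Proposition 4

Each of the following statements fails with probability at most $1/R$.

1. Every cell of mass at least $R^{-9}$ contains a probe. The failure probability is at most $ke^{-R}$.
2. No probe lies in a cell of mass at most $2^{-T}\le R^{-12}$. The failure probability is at most $kR^{-2}$.
3. Every probe has $|\tilde x|\le R^6$. The failure probability is at most $(m+1)R^{-2}$.
4. Every probe has $|\ell_{\theta_i-\theta_j}(x)|\ge R^{-13}|\theta_i-\theta_j|$ for all $i,j$. By (G3), the failure probability is at most $4k^2R^{-3}$.

Assume that all four hold. Consider a probe $x$ in cell $j$, and let $\hat\theta$ be the neuron marked there. By (ii), $\ell_{\hat\theta}(x)\ge\ell_{\theta_j}(x)-\delta|\tilde x|$. By (i), $\hat\theta$ is within $\delta$ of a convex combination $\sum_i\lambda_i\theta_i$. Since $\ell_{\theta_j-\theta_i}(x)\ge0$ for all $i$,
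$$R^{-13}\sum_i\lambda_i|\theta_j-\theta_i|\le\sum_i\lambda_i\,\ell_{\theta_j-\theta_i}(x)\le2\delta R^6 .$$
As $\delta=e^{-5T}\le R^{-60}$, we obtain $|\hat\theta-\theta_j|\le\delta+2\delta R^{19}\le R^{-2}$.

Every kept neuron is thus within $R^{-2}$ of a piece, and no two kept neurons are that close to the same piece. So at most $k$ are kept. By maximality, every piece of mass at least $R^{-9}$ is within $3R^{-2}$ of a kept neuron.

On the cells of these pieces, $|\hat g-g|\le3R^{-2}|\tilde x|$. The other cells have total mass at most $R^{-8}$, and $|\hat g-g|\le3|\tilde x|$ there. Since $\mathbb E|\tilde x|^4\le(m+2)^2$, Hölder's inequality gives $\|\hat g-g\|_2\le6R^{-2}\sqrt{m+2}$. ∎

### D.5 Proof of Theorem 1

Let $B=e^{O(\Lambda^{11})}$ bound all the norms $\|\chi\|_4$ in Lemma 3. Apply Lemma 1 with $\zeta=(\tau/(6B))^3$, decreasing $\tau$ if necessary so that $9\sqrt k\,\zeta^{1/3}\le\varepsilon/2$. Condition on its success and fix $V$ and $g$.

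We estimate each $\mathbb E[g\chi]$ by averaging $y\chi(x_V)/(3\sqrt k)$ over a fresh batch. The bias is at most $3\zeta^{1/3}\|\chi\|_2\le\tau/2$. Since $\|f\|_4^4\le\sum_j\|\ell_{\theta_j}\|_4^4\le3k$, the second moment of one term is at most
$$\frac{(\|f\|_4^2+\sigma^2)B^2}{9k}\le(1+\sigma^2)B^2 .$$
There are $e^{O(\Lambda^{12})}$ estimates over all charts. By Chebyshev's inequality and a union bound, batches of size $(1+\sigma^2)e^{O(\Lambda^{12})}$ make all of them $\tau$-accurate with probability at least $0.99$. Lemma 3 then gives $\|\hat G_\varphi-G_\varphi\|_2\le\beta$ for every chart.

By Propositions 3 and 4, outside a total failure probability of $0.04+4/R\le0.1$, the output has at most $k$ pieces and
$$\|\hat f-f\|_2\le18R^{-2}\sqrt{k(k+3)}+\varepsilon/2\le\varepsilon .$$
Lemma 1 uses $(1+\sigma^2)d^2e^{O(\Lambda^{12})}$ samples, and each sample costs $\mathrm{poly}(d)$ to process or project. All other work takes $(1+\sigma^2)e^{O(\Lambda^{12})}$ samples and operations. Since $\Lambda=O(\log(2k/\varepsilon))$, (C1) and (C2) follow. ∎

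### D.6 Proof of Corollary 1

Some returned piece $\hat\theta$ is active on a subset of cell $j$ of mass at least $\mu=\pi_j/k$. By (G3), $|\ell_{\hat\theta-\theta_j}|\ge\mu|\hat\theta-\theta_j|/8$ on a part of this subset of mass at least $\mu/2$. Hence $\varepsilon^2\ge\mu^3|\hat\theta-\theta_j|^2/128$. ∎

## E Proofs of the Useful Lemmas

### E.1 Proof of Lemma 1

Let $m_1=\mathbb E[yx]$ and $M=\mathbb E[y(xx^\top-I)]$. The function $f$ depends only on the span of its slopes, so $M$ has rank at most $k$. By Chebyshev's inequality, the stated sample size gives empirical versions $\hat m_1,\hat M$ with Euclidean and Frobenius errors at most $\zeta$, with probability at least $0.99$.

Let $V$ be spanned by $\hat m_1$ and the $\min(k,d)$ eigenvectors of $\hat M$ with largest absolute eigenvalues. The remaining eigenvalues have magnitude at most $\zeta$. Thus every unit $v\perp V$ has
$$|\langle v,m_1\rangle|\le\zeta,\qquad|v^\top Mv|\le2\zeta .$$

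Put $\eta_0=\zeta^{1/3}$, $\rho_0=\sqrt{1-\eta_0^2}$ and $f_0(x)=\mathbb Ef(\rho_0x+\eta_0\xi)$. Since $f$ is $1$-Lipschitz, (G5) gives
$$\|f-f_0\|_2^2\le(1-\rho_0)\sum_\alpha|\alpha|f_\alpha^2\le\eta_0^2 .$$
Convexity and Stein's identity give
$$0\preceq\nabla^2f_0\preceq I/\eta_0,\qquad \mathbb E\nabla f_0=\rho_0m_1,\qquad \mathbb E\nabla^2f_0=\rho_0^2M.$$
For a unit $v\perp V$, the Poincaré inequality now yields
$$\mathbb E(\partial_vf_0)^2\le\zeta^2+\mathbb E|\nabla^2f_0\,v|^2\le\zeta^2+2\zeta/\eta_0\le3\zeta^{2/3}.$$
The projection of $\nabla f_0$ onto $V^\perp$ lies in a fixed subspace of dimension at most $k$. Its mean squared norm is therefore at most $3k\zeta^{2/3}$.

Let $z$ be an independent standard Gaussian in $V^\perp$. The Poincaré inequality in $V^\perp$ and the triangle inequality give
$$\big(\mathbb E(f(x)-f(x_V+z))^2\big)^{1/2}\le(2+\sqrt{6k})\,\zeta^{1/3}\le5\sqrt k\,\zeta^{1/3}.$$
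By Markov's inequality, some fixed $z$ satisfies both
$$\|f(x)-f(x_V+z)\|_2^2\le75k\zeta^{2/3}\qquad\text{and}\qquad\sum_j\langle w_j,z\rangle^2\le3k.$$
The parameters of $f(\cdot+z)$ on $V$ have norm at most $1+\sqrt{3k}\le3\sqrt k$. Take $g=f(\cdot+z)/(3\sqrt k)$. ∎

### E.2 Proof of Lemma 2

Write $\varphi(z)=\mu+Az$. Induction on the depth gives $\|A\|\le1$, $\|A^{-1}\|\le10^T$ and $|\mu|\le T\Lambda\le\Lambda^2$. Since $\theta^\varphi=(A^\top w,\ b+\langle w,\mu\rangle)$, the first claim follows. The inverse map has norm at most $10^T(2+\Lambda^2)\le e^{\Lambda/2}/2$, because $T=\Lambda/10$.

The law of $\psi_{v,t}(z)$ has density
$$10\exp\!\big(p^2/2-50(p-t)^2\big),\qquad p=\langle v,x\rangle, \tag{13}$$
with respect to $\gamma$. As $p^2/2\le t^2+(p-t)^2$, this is at most $10e^{t^2}\le e^{2\Lambda^2}$. Inequalities between measures are preserved by pushforward, so these bounds multiply along a composition. ∎

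### E.3 Proof of Lemma 3

Let $F=g\circ\varphi$. Then $F_\alpha=\mathbb E[g\chi_\alpha]$ for $\chi_\alpha=\omega_\varphi\cdot(h_\alpha\circ\varphi^{-1})$. By Lemma 2 and (G5),
$$\|\chi_\alpha\|_4^4\le(\sup\omega_\varphi)^3\|h_\alpha\|_4^4\le e^{6\Lambda^3}9^{|\alpha|}.$$
Integration by parts and the Hermite recurrence express the coefficient of $h_\alpha$ in $\Theta_F$. Its $i$th slope coordinate is $\sqrt{\alpha_i+1}\,F_{\alpha+e_i}$, and its intercept is
$$(1-|\alpha|)F_\alpha-\sum_i\sqrt{(\alpha_i+1)(\alpha_i+2)}\,F_{\alpha+2e_i}.$$
The coefficient of $G_\varphi$ is $\rho^{|\alpha|}$ times this vector.

Since $|\Theta_F|\le e^\Lambda$, truncating $G_\varphi$ at degree $q$ has $L^2$ error at most $e^{\Lambda-q\eta^2/2}$. As $\eta^{-2}=O(\Lambda^7)$, this is at most $\beta/2$ for some $q=O(\Lambda^{11})$.

Define $\hat G_\varphi$ by inserting the estimates of $F_\alpha$, $|\alpha|\le q+2$, into the truncated expansion. There are at most $(m+1)^{q+2}=e^{O(\Lambda^{12})}$ such indices. Each vector coefficient has error $O(mq\tau)$, so a tolerance $\tau=e^{-O(\Lambda^{12})}$ makes the total estimation error at most $\beta/2$. ∎

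### E.4 Proof of Lemma 4

By (G4), some $t\in\mathcal T$ is within $1/20$ of $\langle v,c_P\rangle$. By Markov's inequality, $|\langle v,x-c_P\rangle|\le1/20$ on at least half the mass of $P$. On that part $|\langle v,x\rangle-t|\le1/10$, so the density (13) is at least $10e^{-1/2}>4$. Integrating it over $P$ proves the claim. ∎

### E.5 Proof of Lemma 5

The optimality conditions give $x-\Pi x\in U(x)$. Fix a set of constraints, and consider the points $x$ for which exactly these are tight at $\Pi x$. On this set, $\Pi$ agrees with the orthogonal projection onto the affine subspace defined by those constraints.

Lipschitz maps that agree on a measurable set have equal derivatives almost everywhere on it. Hence $\operatorname{div}(x-\Pi x)=r(x)$ almost everywhere. Stein's identity gives $\mathbb E\langle x,x-\Pi x\rangle=\mathbb Er$.

At most $k^r$ subspaces of dimension $r$ are spanned by normals. By (G1),
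$$\mathbb E\exp\!\Big(\tfrac14|x_{U(x)}|^2-r(x)\log(4k)\Big)\le\sum_{r\ge0}k^r\,2^{r/2}\,(4k)^{-r}<2 .$$
Jensen's inequality yields $\mathbb E|x_{U(x)}|^2\le4\Lambda(\mathbb Er+1)$. Finally, Cauchy–Schwarz gives
$$(\mathbb Er)^2=\big(\mathbb E\langle x_{U(x)},x-\Pi x\rangle\big)^2\le4\Lambda(\mathbb Er+1)D .$$
Thus either $\mathbb Er\le1$ or $\mathbb Er\le8\Lambda D$. ∎

## F Extension to Max-Pooling Networks

Consider a network with $J$ channels, each pooling over $k$ positions:
$$f(x)=\sum_{l=1}^Ja_l\max_{i\le k}\mathrm{ReLU}\big(\ell_{\theta_{li}}(x)\big),\qquad a_l\ge0,\quad\sum_la_l\le1,\quad|\theta_{li}|\le1 .$$
This includes convolutional filters with arbitrarily overlapping patches. Choosing one position, or the zero function, in each channel writes $f$ as a maximum of $(k+1)^J$ affine functions with parameters of norm at most one. Theorem 1 therefore returns an $\varepsilon$-accurate max-affine predictor in time
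$$(1+\sigma^2)\,\mathrm{poly}(d)\,\exp\!\Big(O\big((J\log(k+1)+\log(2/\varepsilon))^{12}\big)\Big).$$
This is quasi-polynomial whenever the number of channels is polylogarithmic.
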